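# Lempel-Ziv Complexity, Symmetric Chain Rules, and Pseudorandomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav has shown that the Lempel-Ziv (LZ78) complexity obeys a chain rule, provided that the block length may change exponentially. We ask whether better codes can remove this change. Specifically, we seek marginal, joint and conditional code lengths for pairs of binary $n$-sequences that are no worse than LZ78 on $k$-blocks and obey the chain rule in both orders, up to $\epsilon$ bits per symbol. Such lengths exist with $\epsilon=O(\log\log k/\log k)$. They are computable in polynomial time if $k=O(\log n)$, and for every $k$ if only one order is required.

Our main result is a converse. If pseudorandom generators of constant locality and polynomial stretch exist, then for $k=n$, no polynomial-time algorithm attains an $\epsilon$ below a certain positive constant. If such generators can have nearly exponential security, the same holds for $k\ge(\log n)^b$, for each fixed $b>1$. In addition, a polynomial-time solution with $k=n$ and $\epsilon\to0$ would give a subexponential-time test for noisy codewords of every binary linear code of rate below capacity. The proofs rest on an unconditional data processing theorem for all code lengths with the above properties.

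## 1. Introduction

Ziv and Lempel [18] measured the information in an individual sequence by the number of phrases in its incremental parsing. Ziv [17] later defined a conditional version, in which a second sequence serves as side information. These two quantities play the roles of entropy and conditional entropy when there is no probabilistic model. The Kolmogorov complexity plays the same roles, and it has a chain rule: up to logarithmic terms, the complexity of a pair is the complexity of either member plus the conditional complexity of the other [19]. However, it cannot be computed, whereas the Lempel-Ziv (LZ) complexities can be computed quickly.

Merhav [13], [14] has argued that a chain rule for LZ complexities could serve as a basis for an information theory of individual sequences. In Slepian-Wolf coding, for example, the two orders of decomposition give the two corner points of the rate region. In [13], he proved such a rule for infinite sequences. In [14], he proved one for finite sequences, which compares the average joint complexity at one block length with its decomposition at another. The redundancy terms of [14] vanish when the shorter length is large, but small relative to the logarithm of the longer one.

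One may suspect that this change of block length reflects a defect of incremental parsing, which is known to be fragile [10]. This suggests the following question. Are there efficiently computable code lengths that are never worse than the LZ complexities, and that obey the chain rule with no change of length?

If one order of decomposition suffices, the answer is affirmative (Theorem 1). If both are required, the answer is negative, assuming the existence of pseudorandom generators of constant locality and polynomial stretch (Theorem 3 and Corollary 2). Some assumption is unavoidable at present, because we also show that the answer is affirmative if $\mathrm P=\mathrm{NP}$.

The lower bound is quantitative. Suppose that the new codes operate on length $n$ and must compete only with LZ78 restarted every $k$ symbols. Polynomial time suffices when $k=O(\log n)$, which includes the regime of [14]. If the generators can have nearly exponential security, it does not suffice when $k\ge(\log n)^b$ with $b>1$. Under this stronger assumption, the exponential separation of lengths in [14] is essentially the best that any efficient substitute for LZ78 can achieve.

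The reason is that the symmetric chain rule forces a code to compress far more than LZ78 does. We prove, without any assumption, that it implies a data processing inequality for arbitrary look-up tables on words of almost $\log k$ bits (Theorem 2). A bounded number of such operations can evaluate a local generator. They can also encode a linear code whose length is any constant multiple of $\log k$ (Theorem 4). This gives a second barrier, based on the difficulty of decoding. It also shows unconditionally that phrase-counting measures, including that of LZ77, cannot serve as the marginal code length.

The paper is organized as follows. Section 2 fixes notation and reviews the background. Section 3 formulates the requirements and gives the constructions. Section 4 proves the data processing theorem. Section 5 derives the lower bounds and closes with a comparison to earlier work.

## 2. Notation Conventions and Background

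### 2.1 Notation Conventions

Sequences are binary, and a pair of sequences is viewed as one sequence over four letters. The lower bounds extend to larger alphabets by restricting attention to two letters of each. We write $x,y$ for sequences of length $n$, and $u,v$ for sequences of length $k$. The integer $k$ divides $n$ and exceeds a suitable absolute constant. The *$k$-blocks* of $x$ are its $n/k$ non-overlapping segments of length $k$.

Logarithms are to base 2, $h(\cdot)$ is the binary entropy function, and
$$\delta_k=\frac{(\log\log k)^2}{\log k}.$$
Two sequences of equal length are *$\theta$-close* if they differ in at most a fraction $\theta$ of their positions. For $\theta\le1/2$, at most $2^{nh(\theta)}$ sequences are $\theta$-close to a given $x$. The constants in all $O(\cdot)$ redundancy terms are absolute.

### 2.2 Background

#### 2.2.1 LZ Complexities

Incremental parsing cuts a sequence into phrases, each being the shortest continuation that is not an earlier phrase. Let $c(u)$ be the number of complete phrases of $u$, and let $\rho_{\rm LZ}(u)=c(u)\log c(u)/k$. The quantities $c(u,v)$ and $\rho_{\rm LZ}(u,v)$ are defined in the same way for the pair. Both counts are at most some $c_{\max}=O(k/\log k)$ [18].

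Divide the complete phrases of $(u,v)$ into *classes* according to their $u$-components, and let $c_1,c_2,\ldots$ be the sizes of the classes. The conditional LZ complexity [17] is
$$\rho_{\rm LZ}(v|u)=\frac1k\sum_l c_l\log c_l .$$
Counting a final incomplete phrase would change these quantities by $O(\log k/k)$, which affects none of our conclusions. Their averages over the $k$-blocks are denoted by $\rho_k(x)$, $\rho_k(x,y)$ and $\rho_k(y|x)$.

We need a known special case of Ziv's inequality [17]. For $0<\theta\le1/2$,
$$\rho_k(y|x)\le h(\theta)\quad\text{whenever $x$ and $y$ are $\theta$-close.}\tag{1}$$
To see this, let $V$ be the binary symmetric channel with crossover probability $\theta$. Within one class, the $y$-components are distinct outputs for the same input. Their $V$-probabilities sum to at most one, so their product is at most $c_l^{-c_l}$. Hence $2^{-nh(\theta)}\le V(y|x)\le2^{-n\rho_k(y|x)}$.

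#### 2.2.2 Local Pseudorandom Generators

A map $G:\{0,1\}^\kappa\to\{0,1\}^M$ is *$d$-local* if each output bit depends on at most $d$ bits of the input, which is called the seed. The *advantage* of a Boolean circuit against $G$ is the absolute difference between its acceptance probabilities on $G(s)$, with $s$ uniform, and on a uniform word. Circuits may use the constants 0 and 1. The map is *$S$-secure* if no circuit of size at most $S$ has advantage at least $1/S$.

**Assumption A.** There are constants $d$ and $\nu>0$, and $d$-local maps $G_\kappa$ from $\kappa$ bits to at least $\kappa^{1+\nu}$ bits, such that for every constant $a$, $G_\kappa$ is $\kappa^a$-secure for all large $\kappa$.

**Assumption A$_\eta$** (for $0<\eta<1$). There are maps as above that are $2^{\kappa^\eta}$-secure for all large $\kappa$.

Assumption A is widely used in cryptography, as is A$_\eta$ for some $\eta>0$; see [2], [9]. The usual candidate is Goldreich's function [7]. By *nearly exponential security* we mean the stronger hypothesis that A$_\eta$ holds for every $\eta<1$, with $d$ and $\nu$ depending on $\eta$. Conjectures of this strength appear in [3]. For each $\eta$, we need only one secure family.

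## 3. Code Lengths that Obey the Chain Rule

### 3.1 Formulation

An *$(n,k,\epsilon)$-system* consists of five functions,
$$\sigma_X(x),\quad\sigma_Y(y),\quad\sigma_{XY}(x,y),\quad\sigma_{Y|X}(y|x),\quad\sigma_{X|Y}(x|y),$$
whose values are integer multiples of $1/n$, and which satisfy the following for all $x,y\in\{0,1\}^n$.

- **(K)** Each function, multiplied by $n$, satisfies Kraft's inequality. For example, $\sum_x2^{-n\sigma_X(x)}\le1$, and $\sum_y2^{-n\sigma_{Y|X}(y|x)}\le1$ for every $x$.
- **(U)** $\sigma_X(x)\le\rho_k(x)+\epsilon$, $\ \sigma_Y(y)\le\rho_k(y)+\epsilon$, and $\sigma_{XY}(x,y)\le\rho_k(x,y)+\epsilon$.
- **(S)** $\sigma_{Y|X}(y|x)\le\rho_k(y|x)+\epsilon$ and $\sigma_{X|Y}(x|y)\le\rho_k(x|y)+\epsilon$.
- **(C1)** $|\sigma_{XY}(x,y)-\sigma_X(x)-\sigma_{Y|X}(y|x)|\le\epsilon$.
- **(C2)** $|\sigma_{XY}(x,y)-\sigma_Y(y)-\sigma_{X|Y}(x|y)|\le\epsilon$.

Thus the five functions are compression ratios of prefix codes that compete with LZ78, both without and with side information, and that obey both chain rules. The *running time* is the time needed to evaluate the functions. Efficient encoders and decoders are neither assumed in the lower bounds nor claimed in the constructions.

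### 3.2 Constructions

The following theorem shows what can be attained.

**Theorem 1.** *There is $\epsilon=O(\log\log k/\log k)$ for which the following hold.*

1. *All requirements except (S) can be met in time polynomial in $n$.*
2. *All requirements except (C2) can be met in time polynomial in $n$.*
3. *All requirements can be met in time $2^{O(k)}\mathrm{poly}(n)$. If $\mathrm P=\mathrm{NP}$, they can be met in time polynomial in $n$.*

Parts 1 and 2 hold even for $k=n$. Any computational difficulty must therefore come from combining side information with both orders of decomposition. Part 3 shows that the requirements are consistent, and that polynomial time suffices for $k=O(\log n)$.

*Proof of Theorem 1.* It suffices to treat one $k$-block, since lengths can be added over blocks. Each length below is the negative logarithm of a sub-probability, rounded up. Rounding costs $O(1/k)$ per symbol.

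*Part 1.* We sum over all ways of generating a pair by copying, an idea used in [1]. Generate the first letter uniformly from the four-letter alphabet. When $i<k$ letters have been generated, draw a pointer uniformly from $\{1,\ldots,i\}$. Independently, draw $\ell\in\{0,\ldots,k-i-1\}$ with probability $1/[(\ell+1)(\ell+2)]$, the largest value receiving all the remaining probability. Copy $\ell$ letters, one at a time, starting at the pointer, and append a uniform letter. Let $Q(u,v)$ be the law of the result.

The marginals $Q(u)$ and $Q(v)$ are generated by the same mechanism over two letters. All three probabilities can be computed exactly in polynomial time, by dynamic programming over the position at which a step ends.

One way to generate a sequence is to follow its incremental parsing. A phrase of length $t$ then has probability at least $1/[4kt(t+1)]$. With $c$ complete phrases, the concavity of the logarithm gives
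$$-\log Q\le(c+1)\left[\log(4k)+2\log\left(1+\frac{k}{c+1}\right)\right]\le c\log c+O\left(\frac{k\log\log k}{\log k}\right).$$
This applies to the joint law and to both marginals, and so (U) holds. The conditional laws of $Q$ complete a family that satisfies (K), (C1) and (C2).

*Part 2.* For a suitable integer $b_k=O(k\log\log k/\log k)$, the function
$$W(v|u)=2^{-k\rho_{\rm LZ}(v|u)-b_k}$$
satisfies $\sum_vW(v|u)\le1$. This is the counting form of the conditional coding theorem of [17], and we recall the argument. Fix $u$, and group the sequences $v$ by the phrase boundaries of $(u,v)$, the set of complete phrases, and the final incomplete phrase. The set of phrases is a four-ary tree, so the number of groups is at most
$$(c_{\max}+1)\,16^{c_{\max}+1}\sum_{j\le c_{\max}}\binom kj\le2^{b_k}.$$
Within a group, the $c_l$ are fixed, and $v$ is determined by the order of the phrases in each class. The group thus has at most $\prod_lc_l!\le2^{k\rho_{\rm LZ}(v|u)}$ members, as required.

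Now use $Q(u)$ and $Q(v)$ for the marginals, $W(u|v)$ for $u$ given $v$, and
$$Q'(v|u)=\tfrac12Q(v|u)+\tfrac12W(v|u)$$
for $v$ given $u$. For the pair, use $Q(u)Q'(v|u)$, which is at least $Q(u,v)/2$. Then (K), (U), (S) and (C1) hold.

*Part 3.* For a sub-probability $\mu$ on pairs, with marginals $\mu_X$ and $\mu_Y$, define a resampling step, as in Gibbs sampling:
$$(\Gamma\mu)(u,v)=\tfrac12\mu_X(u)W(v|u)+\tfrac12\mu_Y(v)W(u|v).$$
This step does not increase the total mass. Let
$$P=\sum_{t\ge0}2^{-t-1}\Gamma^tQ,\qquad\text{so that}\qquad P=\tfrac12Q+\tfrac12\Gamma P .$$
Then $P\ge Q/2$, $P(v|u)\ge W(v|u)/4$ and $P(u|v)\ge W(u|v)/4$. Hence $P$, its marginals and its conditionals meet all the requirements.

It is enough to compute $P$ and its marginals within constant factors, because we can then output lengths that exceed the ideal ones by between 0 and $O(1)$ bits. Choosing $\ell=0$ at every step shows that $Q(u,v)\ge8^{-k}$. The terms with $t>3k$ have total mass at most $8^{-k}/2$, so discarding them changes $P$ by at most a factor of two. The remaining terms can be tabulated in time $2^{O(k)}$.

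Finally, the truncated series and its marginals are sums over resampling histories of $\mathrm{poly}(k)$ bits. The summands are nonnegative rationals, computable in polynomial time, with a common denominator of $\mathrm{poly}(k)$ bits. Up to this denominator, the sums are $\#\mathrm P$ functions. Stockmeyer [15] proved that every $\#\mathrm P$ function can be approximated within a factor of two in deterministic polynomial time with a $\Sigma_2^p$ oracle. If $\mathrm P=\mathrm{NP}$, the oracle is unnecessary. ∎

## 4. Data Processing

Throughout this section, we fix an $(n,k,\epsilon)$-system, with no restriction on its running time.

### 4.1 Data Processing Theorem

Call an integer $m$ *admissible* if
$$m^42^m\le k\le m^52^m .$$
Then $m=\log k-O(\log\log k)$. For every fixed $r$ and all large $k$, the largest multiple of $r$ that satisfies the left inequality is admissible.

A *grid* is a run of adjacent intervals of length $m$ in $\{1,\ldots,k\}$ that leaves fewer than $m$ positions uncovered at either end. The intervals are called *frames*, and their number is denoted by $B$. The restriction of a sequence to a frame is its *content* there. The same grid is used in all $k$-blocks.

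**Theorem 2.** *Fix an admissible $m$ and a grid. Let $x,x'\in\{0,1\}^n$. Suppose that within each $k$-block, the frames on which $x$ has any given content carry at most $m$ different contents of $x'$. Then*
$$\sigma_X(x')\le\sigma_X(x)+24\epsilon+O(\delta_k).$$

In particular, applying any function $\{0,1\}^m\to\{0,1\}^m$ to every frame can increase $\sigma_X$ only slightly. The size of $m$ matters. Comparisons between LZ78 and finite-state encoders, as in [14], handle words of length $o(\log k)$. A bounded number of operations on such words never reaches beyond one typical phrase of a random sequence. Here each frame is about as long as such a phrase.

The proof passes from $x$ to $x'$ through an auxiliary sequence $y$, which nearly determines both and also contains extra information. The step from $x$ to $y$ costs the amount of this information, and the step from $y$ to $x'$ recovers the same amount. The extra information makes every frame rare, which lets us align the phrases with the frames.

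*Proof of Theorem 2.* Requirements (C1), (C2) and (S) give
$$\sigma_Y(y)+\sigma_{X|Y}(x|y)\le\sigma_X(x)+\rho_k(y|x)+3\epsilon,\tag{2}$$
$$\sigma_X(x)+\sigma_{Y|X}(y|x)\le\sigma_Y(y)+\rho_k(x|y)+3\epsilon\tag{3}$$
for all pairs. All five functions are nonnegative by (K). Let $z,z'$ be $\theta$-close, with $0<\theta\le1/2$. Apply (2) to $(z,z)$, for which $\rho_k(z|z)=0$, and (3) to $(z',z)$. By (1) and symmetry,
$$\sigma_X(z')\le\sigma_X(z)+h(\theta)+6\epsilon,\qquad\sigma_Y(z')\le\sigma_Y(z)+h(\theta)+6\epsilon.\tag{4}$$

We may therefore alter a small fraction of the symbols at little cost. The next lemma uses this freedom to control the parsing. Listing prefixes to load a dictionary, and inserting short words to resynchronize a parsing, are devices used in [10]. For $u\in\{0,1\}^k$, let $n_a$ be the number of frames on which $u$ has content $a$, and put
$$\Phi(u)=\sum_an_a\log n_a .$$

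**Lemma 1.** *Suppose that $(u,v)$ has at most $m2^{m+1}$ different contents, and that no content of $v$ occurs in more than $2m^4$ frames. Then there are $\tilde u$ and $\tilde v$, which are $O(\log m/m)$-close to $u$ and $v$, respectively, such that*
$$\rho_{\rm LZ}(\tilde v|\tilde u)\le\frac{\Phi(u)}k+O\left(\frac{\log m}m\right),\qquad\rho_{\rm LZ}(\tilde u|\tilde v)=O\left(\frac{\log m}m\right).$$

*Proof of Lemma 1.* Let $A=\lceil4\log m\rceil+2$. The first $A$ positions of a frame form its *guard*, the next position is its *marker*, and the rest form its *body*. Any given word occurs as the body of $(u,v)$ in at most
$$2^{A+1}\cdot2m^4\le4^A\tag{5}$$
frames. Write $\mathsf a=(0,0)$, $\mathsf b=(1,1)$ and $\mathsf c=(1,0)$. A *stem* is a word $\mathsf a^j\mathsf bz$, where $0\le j\le A$ and $z$ occurs as a body of $(u,v)$. There are at most $(A+1)m2^{m+1}$ stems. Each has length at most $m$, and none is a prefix of another.

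We write $(\tilde u,\tilde v)$ from left to right, in three stages. A word written at a phrase boundary is parsed as one phrase if it is new and all its nonempty proper prefixes are earlier phrases.

*Stage 1.* Write all the distinct nonempty prefixes of stems, including the stems themselves, in order of length. Each becomes one phrase. Since $2^m\le k/m^4$, there are $O(Ak/m^2)$ such phrases, of total length $O(Ak/m)$.

*Stage 2.* Write the words that begin with $\mathsf c$, in order of length, until the next free position lies in a guard or is a marker. Each becomes one phrase. The first $m$ such words have length at most $A$, so none of them can jump over a guard and its marker. The stage therefore ends after at most $m$ words.

*Stage 3.* Suppose that the next free position is in the guard or at the marker of a frame other than the last. Let $j$ guard positions be still free, and let $z$ be the body of $(u,v)$ in this frame. Write the stem $\mathsf a^j\mathsf bz$, which ends exactly where the frame ends. If this is the $i$-th use of that stem in Stage 3, follow it by the $i$-th nonempty word over the four letters, in order of length and then lexicographically. Call this word the *tag*.

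By (5), $i\le4^A$, so the tag has length at most $A$ and fits in the next guard. The step can thus be repeated until the last frame is reached. The remaining letters, fewer than $2m$, are copied from $(u,v)$.

Each stem together with its tag is parsed as one phrase, which we call *regular*. Indeed, its nonempty proper prefixes were written in Stage 1 or at earlier uses of the same stem. It is new because the stems are prefix-free, no stem begins with $\mathsf c$, and no tag is used twice with the same stem.

The bodies written in Stage 3 agree with $(u,v)$. Hence only $O(Ak/m)$ positions have changed, which proves the claim of closeness.

To bound $\sum_lc_l\log c_l$, first count only regular phrases. The $\tilde u$-component of such a phrase begins with $0^j1$, so it determines the body of $u$ in the corresponding frame. Let $n'_z$ be the number of frames in which $u$ has body $z$. A regular phrase with this body belongs to a class with at most $n'_z$ regular phrases. The sum is therefore at most
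$$\sum_zn'_z\log n'_z\le\Phi(u)+B(A+1).$$
The inequality holds because $\sum_zn'_z\log n'_z-\Phi(u)$ is $B$ times the empirical conditional entropy of the first $A+1$ bits of a frame given its body.

There are $O(Ak/m^2)$ other phrases, and adding one phrase increases the sum by at most $\log(ek)=O(m)$. This proves the first bound. The same argument applies to the $\tilde v$-components, and $\Phi(v)\le B\log(2m^4)$. This proves the second bound. ∎

We now construct a family $\mathcal F$ of auxiliary sequences. Consider one $k$-block, in which $x$ has content $a$ on $n_a$ frames. Arrange the words of $\{0,1\}^m$ in a cycle, and give each content $a$, in turn, the next $\lceil n_a/m^4\rceil$ words as its *labels*. Since $B\le m^42^m$, the labels of one content are distinct, and
$$\sum_a\left\lceil\frac{n_a}{m^4}\right\rceil\le\frac B{m^4}+2^m\le2^{m+1}.\tag{6}$$
Thus no word is a label of more than two contents.

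Assign multiplicities to the labels of $a$, each at most $m^4$, with sum $n_a$. The sequence $y$ places these labels, with these multiplicities and in any order, on the frames where $x$ has content $a$. Outside the frames, $y$ is zero. The number of orders is at least
$$\frac{n_a!}{(m^4)^{n_a}}\ge\left(\frac{n_a}{em^4}\right)^{n_a}.$$
Let $\mathcal F$ consist of all $y\in\{0,1\}^n$ obtained in this way, and let $n\phi$ be the sum of $\Phi$ over the $k$-blocks of $x$. Then
$$\frac1n\log|\mathcal F|\ge\phi-O(\delta_k).\tag{7}$$

For each $y\in\mathcal F$, both $(x,y)$ and $(x',y)$ satisfy the hypotheses of Lemma 1 in every block, by (6) and the hypothesis on $x'$. Let $(\tilde x,\tilde y)$ and $(\hat x,\hat y)$ be the respective modified pairs. All four sequences depend on $y$. Each is $\theta$-close to its original, where $\theta=O(\log m/m)$ and so $h(2\theta)=O(\delta_k)$. Moreover,
$$\rho_k(\tilde y|\tilde x)\le\phi+O(\delta_k),\qquad\rho_k(\hat x|\hat y)=O(\delta_k).\tag{8}$$

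As $y$ ranges over $\mathcal F$, the sequence $\hat x$ takes at most $2^{nh(\theta)}$ values. Each value of $\hat y$ arises from at most $2^{nh(\theta)}$ sequences $y$. By (K),
$$\sum_{y\in\mathcal F}2^{-n\sigma_{Y|X}(\hat y|\hat x)}\le2^{2nh(\theta)}.$$
Together with (7), this shows that some $y\in\mathcal F$ satisfies
$$\sigma_{Y|X}(\hat y|\hat x)\ge\phi-O(\delta_k).\tag{9}$$
For this $y$,
$$
\begin{aligned}
\sigma_X(x')&\le\sigma_X(\hat x)+6\epsilon+O(\delta_k)&&\text{by (4)}\\
&\le\sigma_Y(\hat y)-\phi+9\epsilon+O(\delta_k)&&\text{by (3), (8), (9)}\\
&\le\sigma_Y(\tilde y)-\phi+15\epsilon+O(\delta_k)&&\text{by (4)}\\
&\le\sigma_X(\tilde x)+18\epsilon+O(\delta_k)&&\text{by (2), (8)}\\
&\le\sigma_X(x)+24\epsilon+O(\delta_k)&&\text{by (4).}
\end{aligned}
$$
This proves Theorem 2. ∎

### 4.2 Iterated Data Processing

Let $r\ge2$, let $L$ be a multiple of $r$, and let $m=rw$ be admissible. Divide each $k$-block into $J=\lfloor k/(Lw)\rfloor$ *rows*, followed by a remainder of fewer than $Lw$ bits. Each row consists of $L$ *cells* of $w$ bits.

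An *instruction* selects at most $r$ of the $L$ cells. In every row, it replaces their joint value by a function of that value. The function is arbitrary. It is the same for all rows of a $k$-block, but may vary between blocks.

**Corollary 1.** *Let $0<\theta\le1/2$. If $x$ is obtained by $T\ge1$ instructions from a sequence with at most $\theta n$ ones, then*
$$\sigma_X(x)\le h(\theta)+O\big(TL^2(\epsilon+\delta_k)\big).$$

*Proof.* Since $c(0^k)\le\sqrt{2k}$, requirement (U) gives $\sigma_X(0^n)\le\epsilon+O(\delta_k)$. By (4), the initial sequence has $\sigma_X\le h(\theta)+7\epsilon+O(\delta_k)$.

Consider an instruction on $r$ adjacent cells. The row length is a multiple of $m$, so there is a grid in which these cells form a frame in every row. Each frame is either mapped by the given function or left unchanged. Theorem 2 applies, with at most two new contents for each old content.

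A general instruction is carried out by permuting the cells, acting on $r$ adjacent cells, and undoing the permutation. A permutation is a product of at most $L(L-1)/2$ exchanges of neighbors, and each exchange is an instruction on $r$ adjacent cells. Hence $L^2$ applications of Theorem 2 suffice for each instruction. ∎

## 5. Lower Bounds

### 5.1 Lower Bound from Local Generators

Our main result converts a system into an attack on every local generator of suitable dimensions. The reduction itself is unconditional.

**Theorem 3.** *For every positive integer $d$ and every $0<\tau<1$, there are $\epsilon_0>0$ and $k_0$ with the following property. Consider an $(n,k,\epsilon_0)$-system with $k\ge k_0$, for which the set $\{x:\sigma_X(x)\le1/2\}$ is recognized by a circuit of size $S$. Let $G:\{0,1\}^\kappa\to\{0,1\}^M$ be $d$-local, with $\kappa\le k^{1-\tau}$ and $M\ge k$. Then some circuit of size at most $S$ has advantage at least $1/n$ against $G$.*

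Only the marginal function $\sigma_X$ has to be computed. The other four functions need merely exist.

**Corollary 2.**

1. *Under Assumption A, there is $\epsilon_0>0$ such that, for every fixed $\gamma>0$, no infinite family of $(n,k,\epsilon_0)$-systems with $n\to\infty$ and $k\ge n^\gamma$ has $\sigma_X$ computable in time polynomial in $n$.*
2. *Under Assumption A$_\eta$, for every $b>1/\eta$ there is $\epsilon_0>0$ such that the same conclusion holds for $k\ge(\log n)^b$.*

To derive the corollary, choose $\tau>0$ so small that $(1-2\tau)(1+\nu)\ge1$. In Part 2, require also that $(1-2\tau)b\eta>1$. Put $\kappa=\lceil k^{1-2\tau}\rceil$. For large $k$, Theorem 3 applies to $G_\kappa$. A polynomial-time algorithm would then show that $G_\kappa$ is not $n^a$-secure, for some constant $a$. In Part 1, $n^a$ is polynomial in $\kappa$. In Part 2, $n^a\le2^{\kappa^\eta}$ for large $n$. Either way, the assumption is contradicted.

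With nearly exponential security, Part 2 covers every $b>1$, whereas Theorem 1 gives polynomial time and vanishing error for $k=\Theta(\log n)$. The critical exponent of $\log n$ is then exactly one.

*Proof of Theorem 3.* Fix an integer $r>1/\tau$ and an admissible $m=rw$. For large $k$,
$$(r-1)w\ge(1-\tau)\log k\ge\log\kappa,$$
so the address of a seed bit fits in $r-1$ cells. Let $D=d(r-1)+2^d+2$ and $L=32rD$. The first $D$ cells of a row form its *header*, and the others are *output cells*.

Write the $t$-th output bit of $G$ as
$$G(s)_t=g_t\big(s[a_{t,1}],\ldots,s[a_{t,d}]\big).$$
In every block, the header of row $t\le J$ initially holds:

- the $d$ addresses $a_{t,1},\ldots,a_{t,d}$;
- for each $z\in\{0,1\}^d$, one cell with $w$ copies of the bit $g_t(z)$;
- two work cells, $E_1$ and $E_2$, set to zero.

All other positions are zero. The fraction of ones is thus at most $1/32$.

For each block, each output cell $j$, and each bit position $i\le w$, choose an arbitrary seed $s_{j,i}$. For every output cell $j$ and every $z\in\{0,1\}^d$, perform the following instructions.

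1. Copy the cell that holds $g_t(z)$ into $E_1$.
2. For $e=1,\ldots,d$: read the $e$-th address $a$, and set the $i$-th bit of $E_2$ to one exactly when $s_{j,i}[a]=z_e$. Then replace $E_1$ by the bitwise AND of $E_1$ and $E_2$.
3. Replace cell $j$ by its bitwise OR with $E_1$.

Finally, erase the header, one cell at a time. Each instruction involves at most $r$ cells. Its function may depend on the seeds of the block, but not on the row. The number of instructions is at most $L2^d(2d+2)+D$, which depends only on $d$ and $\tau$.

In the resulting sequence $x$, bit $i$ of output cell $j$ in row $t$ equals $G(s_{j,i})_t$. Call these $J$ bits, for a fixed block and fixed $(j,i)$, a *column*. Outside the columns, $x$ is zero. Since $h(1/32)<1/4$, Corollary 1 provides $\epsilon_0$ and $k_0$, depending only on $d$ and $\tau$, such that
$$\sigma_X(x)\le1/2\quad\text{for every choice of the seeds.}$$

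Now fill the columns with independent uniform bits instead. For large $k$, they occupy at least $3n/4$ positions. By (K), at most $2^{n/2}$ sequences have $\sigma_X\le1/2$. The circuit therefore accepts with probability at most $2^{-n/4}\le1/2$.

We finish with the standard hybrid argument. Start from independent uniform seeds, and replace the columns by uniform ones, one at a time. The acceptance probability falls from one to at most $1/2$, and there are at most $n/J\le n/2$ columns. Some replacement lowers it by at least $1/n$. By averaging, the other columns can be fixed so that this difference is preserved. The restricted circuit distinguishes the first $J$ bits of $G(s)$ from uniform bits with advantage at least $1/n$. ∎

### 5.2 Lower Bound from Linear Codes

We next give an obstruction that does not involve local generators. Take $r=2$ in Section 4.2. Recall that an *information set* of a linear code is a set of coordinates on which the codewords take every pattern exactly once.

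**Theorem 4.** *Let $0<R<R'<1$, let $L$ be even, and let $m=2w$ be admissible, with $k$ sufficiently large in terms of $R$ and $R'$. Consider a binary linear code of length $Lw$ with an information set that has at most $\lceil Rw\rceil$ coordinates in each cell. If every row of $x$ is a codeword and $x$ is zero outside the rows, then in every $(n,k,\epsilon)$-system,*
$$\sigma_X(x)\le R'+O\big(L^4(\epsilon+\delta_k)\big).$$

Every linear code of length $Lw$ and rate at most $R$ has such an information set after a permutation of its coordinates. For large $L$, a codeword spans many LZ phrases, and its short segments may be exactly uniform. The system must compress it nonetheless.

**Corollary 3.** *Consider $(n,n,\epsilon_n)$-systems, one for each large $n$, with $\epsilon_n\to0$.*

1. *For every $0<R'<1$ and all large $n$, there is an $x$ with $\sigma_X(x)\le R'+o(1)$ and the following property. If $x$ is cut into phrases, each of which, without its last letter, is empty or occurs at least twice in $x$, then there are at least $(1-o(1))n/\log n$ phrases.*
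2. *Suppose that $\sigma_X$ is computable in polynomial time. Let $0<p<1/2$, $0<R<1-h(p)$ and $\zeta>0$. Then there is a test with the following performance. It receives a generator matrix of any binary linear code of length $N$ and rate at most $R$, and reads at most $2^{\zeta N}$ words. These are either codewords sent through a binary symmetric channel with crossover probability $p$, or independent uniform words. For large $N$, the test decides which in time $2^{\zeta N}$, with error probability tending to zero.*

Part 1 involves no computational assumption. It covers the parsings of both LZ77 [16] and LZ78. A code that spends about $\log n$ bits on each phrase of such a parsing cannot serve as $\sigma_X$, however the other four functions are chosen.

Part 2 would be a major advance in decoding. By the hybrid argument above, it yields a test with advantage $2^{-\zeta N}$ on a single noisy random codeword, for every $\zeta>0$. This would refute the conjectured exponential hardness of learning parity with noise from linearly many samples. The known decoders for random linear codes, at fixed rate and noise level, take time $2^{\Omega(N)}$; see, for example, [4].

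*Proof of Theorem 4.* Choose $\theta<1/2$ with $h(\theta)=R'$. For large $w$, there are at least $2^{\lceil Rw\rceil}$ words of length $w$ with at most $\theta w$ ones. We can therefore represent the information bits of each cell of $x$ by such a word. This gives an initial sequence with at most $\theta n$ ones.

One instruction per cell restores the information bits and sets the other coordinates to zero. For each ordered pair of cells $(i,j)$, including $i=j$, one further instruction adds to the check coordinates of cell $j$ the contribution, modulo 2, of the information bits of cell $i$. After these $L+L^2$ instructions, the sequence is $x$. Corollary 1 completes the proof. ∎

*Proof of Corollary 3.* For Part 1, let $R=R'/2$, and choose $0<\omega<1/2$ with $h(\omega)<R$. Fix an even $L\ge5/\omega$ and an admissible $m=2w$, and let $N=Lw$. By the Gilbert-Varshamov bound, for large $N$ there is a linear code of length $N$, rate at least $1-R$, and minimum distance above $\omega N$. Its dual has rate at most $R$, and any $\lfloor\omega N\rfloor$ coordinates of a uniform dual codeword are independent and uniform. Permute the coordinates as in Theorem 4, fill the rows with independent uniform dual codewords, and set the remainder to zero. Every outcome has $\sigma_X(x)\le R'+o(1)$.

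Let $\ell=\lceil\log n+2\log\log n\rceil$. For large $n$, we have $2\ell\le5w\le\omega N$. Two different windows of length $\ell$ in the union of the rows, overlapping or not, therefore agree with probability $2^{-\ell}$. Fewer than $N$ windows meet the remainder. Hence some outcome has at most $n^22^{-\ell}+2N=o(n)$ windows whose content occurs more than once. A phrase of length $t$, of the stated kind, contains at least $t-\ell$ such windows. With $c$ phrases, this gives $n-c\ell\le o(n)$, as claimed.

For Part 2, choose $R'>R$, $p<p'<1/2$ and $\lambda$ with $R'+h(p')<\lambda<1$. Let $\sigma_X$ be computable in time $O(n^a)$, where $a\ge2$, and fix an even $L>2a/\zeta$. Put
$$w=\lceil N/L\rceil,\qquad m=2w,\qquad n=m^42^m=2^{(2/L+o(1))N}.$$
The test pads the words with zeros to length $Lw$, permutes the coordinates as in Theorem 4, and writes $J$ words into the rows of an otherwise zero sequence $x$. It declares that the words are noisy codewords if $\sigma_X(x)\le\lambda$. For large $N$, this takes time at most $2^{\zeta N}$.

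For noisy codewords, at most $p'n$ bits are flipped, with probability tending to one. Theorem 4 and (4) then give $\sigma_X(x)\le R'+h(p')+o(1)<\lambda$. For uniform words, $x$ is uniform on a set of size $2^{JN}=2^{n(1-o(1))}$. By (K), at most $2^{\lambda n}$ members of this set are accepted. ∎

### 5.3 Comparison to Earlier Work

The proof in [14] passes through empirical entropies of non-overlapping $m$-blocks. These obey both chain rules exactly. Up to small terms, they lie below the LZ complexities of $k$-blocks when $1\ll k\ll m$, and they are attained by codes of length $n$ when $m\ll\log n$. Thus [14] implicitly contains efficient systems for $k=o(\log n)$. Theorem 1 removes this restriction for one order of decomposition. Corollary 2 shows that, assuming nearly exponential security, the exponent of $\log n$ cannot be increased for both orders.

The closest earlier lower bounds concern time-bounded Kolmogorov complexity. Longpré and Mocas [11] and Longpré and Watanabe [12] showed that its chain rule is incompatible with one-way functions. An average-case equivalence was proved in [8]; see [6] for recent developments. The observation that efficient codes cannot compress pseudorandom sequences is attributed to Levin in [5].

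In the results on chain rules just cited, descriptions are programs for a universal machine, so data processing under efficient maps is built into the definition. Here the codes are only required to match LZ78, and the lower bounds use (U) only at the all-zero sequence. The new step is Theorem 2, which derives data processing from conditional incremental parsing and the two chain rules.

We have not optimized the constant $\epsilon_0$. We also do not know whether arbitrary one-way functions would suffice in Part 1 of Corollary 2. By Part 3 of Theorem 1, removing the assumption altogether would prove that $\mathrm P\ne\mathrm{NP}$.
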